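# Causality Gaps and Quadratic Optimality Guarantees for Nonsmooth $H_\infty$ Output-Feedback Policy Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order guarantees for dynamic output-feedback $H_\infty$ policy search concern nondegenerate controllers, which are parameterized by the exact slice of the extended convex lift. We ask when this slice contains a stationary point at all. It can do so only if noncausal controllers perform no better than causal ones, and for almost every plant in standard form this condition is also sufficient. The plants with a causality gap form an open set containing every normalized $H_\infty$ problem. For them, the stationarity residual is bounded away from zero on each compact exact slice. We then supply the missing guarantees for almost every such plant. In a different gauge, which admits degenerate controllers, $(\delta,\varepsilon)$-Goldstein stationarity implies $O(\varepsilon^2+\delta)$ global suboptimality below an explicit cost level, and the exponent is sharp. For a plant of order $n$, a reconditioned policy search of order $n-1$ converges linearly from any controller whose cost is below the optimal cost of order $n-2$.

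## I. Introduction

The analysis of direct policy search in linear control usually rests on an inequality that converts a small gradient into a small optimality gap. For the linear-quadratic regulator this inequality is quadratic and gives linear convergence [2]. The $H_\infty$ cost is nonsmooth [3], and less is known. With state feedback, Guo and Hu [4] proved that Clarke stationary points are optimal. Watanabe, Liao and Zheng [5] obtained weak convexity and a weak Polyak–Łojasiewicz inequality, and Wang and Tang [6] obtained an $\widetilde O(\varepsilon^{-3})$ zeroth-order complexity bound.

With output feedback, the guarantees require a *nondegenerate* certificate. Tang and Zheng [7] showed that nondegenerate stationary controllers are optimal, and extended convex lifting [8] places this result in a general framework. Soleymani and Jaillet [1] made it quantitative. They normalize the off-diagonal certificate block to $P_{12}=I$ and bound the value gap linearly in the residual on compact exact slices. Their bound is global when the slice contains an optimal controller. Degenerate local minima were recently treated for the smooth LQG cost [9], but these $H_\infty$ results do not reach degenerate controllers.

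This leaves a basic question: *when does the exact slice contain an optimal controller, or even a stationary one?* The answer depends on causality. Let $J^*$ be the optimal cost, $J_q^*$ the optimal cost at controller order $q$, and $J_{\rm nc}$ the optimal noncausal cost. We prove four results.

1. The error bound of [1] holds against every level above $J_{\rm nc}$. Hence no nondegenerate controller is stationary when $J^*>J_{\rm nc}$. This happens for every normalized problem, including the numerical example of [7].
2. For almost every standard plant, the exact slice contains an optimal controller if and only if $J^*=J_{\rm nc}$.
3. For almost every standard plant with $J^*>J_{\rm nc}$, the gauge $P_{22}=I$ gives
$$J(K)-J^*\le c\,\operatorname{dist}(0,\partial J(K))^2$$
on sublevel sets below $J^*_{n-2}$, at every order $q\ge n-1$. For $q\ge n$ the closed-loop poles are restricted to a compact region. The exponent is sharp.
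4. For the same plants, a reconditioned prox-linear method converges linearly. Its iterates need not be exact or nondegenerate, and their boundedness is proved rather than assumed.

*Relation to classical $H_\infty$ synthesis:* It is well known that the Riccati conditions of [10] can fail at the optimum through an imaginary Hamiltonian eigenvalue or through the coupling condition, and that the controller order drops in the second case [11], [12]. Comparisons with noncausal performance are also classical [13]. Our contribution is to determine what these phenomena imply for stationarity and convergence in policy space. We use the elimination lemma [14] and contractive matrix completion [15], [16]. Normalizing the controller block at every step follows Umenberger et al. [17], and the prox-linear step is standard [18].

## II. Problem Definition

### A. Policy search and certificates

Consider the plant
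$$\dot x=Ax+B_1w+B_2u,\qquad z_{\rm p}=C_1x+D_{11}w+D_{12}u,\qquad y=C_2x+D_{21}w,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$ and $y\in\mathbb R^{n_y}$. The pairs $(A,B_i)$ are controllable and the pairs $(C_i,A)$ are observable. A controller of order $q$ is
$$\begin{bmatrix}u\\ \dot\xi\end{bmatrix}=K\begin{bmatrix}y\\ \xi\end{bmatrix},\qquad K=\begin{bmatrix}D_K&C_K\\B_K&A_K\end{bmatrix},\qquad \xi\in\mathbb R^q .$$
Controllers carry the Frobenius norm. Let $\mathcal C_q$ be the stabilizing set, $T(K)$ the closed-loop transfer matrix, and $J(K)=\|T(K)\|_\infty$. Put $J_q^*=\inf_{\mathcal C_q}J$, with $J_q^*=\infty$ if $q<0$ or $\mathcal C_q=\varnothing$. Then $J^*:=J_n^*=J_q^*$ for all $q\ge n$ [14].

We write $\partial J$ for the Clarke subdifferential. The Goldstein subdifferential $\partial_\delta J(K)$ is the convex hull of the sets $\partial J(K')$ with $\|K'-K\|\le\delta$.

The map $T$ is smooth and $J$ is subdifferentially regular [7]. For each compact subset of $\mathcal C_q$ there are $r\in(0,1]$ and $\ell>0$ such that the closed $r$-balls centered in it lie in $\mathcal C_q$, with $\|DT\|,\|D^2T\|\le\ell$ on them. For $K',K''$ in one such ball and $G\in\partial J(K')$, the chain rule and convexity of the norm give
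$$J(K'')\ge J(K')+\langle G,K''-K'\rangle-\tfrac{\ell}{2}\|K''-K'\|^2. \tag{1}$$
In particular, for a family $K_t$ with $t\downarrow0$,
$$J(K_t)\le J(K)-ta,\quad \|K_t-K\|\le tb+o(t)\quad\Longrightarrow\quad a\le b\operatorname{dist}(0,\partial J(K)). \tag{2}$$

We call $(K,P,\gamma)$ a *certified triple* if $P\succ0$ and the closed-loop matrices satisfy
$$N(K,P,\gamma):=\begin{bmatrix}A_{\rm cl}^\top P+PA_{\rm cl}&PB_{\rm cl}&C_{\rm cl}^\top\\ B_{\rm cl}^\top P&-\gamma I&D_{\rm cl}^\top\\ C_{\rm cl}&D_{\rm cl}&-\gamma I\end{bmatrix}\preceq0 .$$
For stabilizing $K$, this implies $J(K)\le\gamma$. A certificate exists at every level $\gamma>J(K)$, and at $\gamma=J(K)$ if the closed loop is minimal [7, Lemma 4].

A certified triple is *exact* if $K$ is stabilizing and $\gamma=J(K)$. It is *normalized* if $P_{22}=I$. The similarity $\xi\mapsto P_{22}^{1/2}\xi$ normalizes any certified triple. The nondegenerate set $\mathcal C_{\rm nd}\subset\mathcal C_n$ consists of the controllers having an exact certificate with $P_{12}$ invertible.

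### B. The lift and its exact slice

For $z=(X,Y,M,H,F,L,\gamma)$ with $X,Y$ symmetric, set
$$\mathbf A=\begin{bmatrix}AX+B_2F&A+B_2LC_2\\M&YA+HC_2\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}B_1+B_2LD_{21}\\YB_1+HD_{21}\end{bmatrix},$$
$\mathbf C=[\,C_1X+D_{12}F,\ \ C_1+D_{12}LC_2\,]$ and $\mathbf D=D_{11}+D_{12}LD_{21}$. Define
$$\mathcal M(z)=\begin{bmatrix}\mathbf A+\mathbf A^\top&\mathbf B&\mathbf C^\top\\ \mathbf B^\top&-\gamma I&\mathbf D^\top\\ \mathbf C&\mathbf D&-\gamma I\end{bmatrix},\qquad \mathcal P(X,Y)=\begin{bmatrix}X&I\\I&Y\end{bmatrix}.$$
The lift is $\mathcal F=\{z:\mathcal M(z)\preceq0,\ \mathcal P(X,Y)\succ0\}$. We use the following facts from [1], [7], [8].

- There is an analytic map $K_I$ on $\{\mathcal P\succ0\}$ such that, for $z\in\mathcal F$, the controller $K_I(z)$ has a certificate at level $\gamma(z)$ with $P_{12}=I$.
- The set $\mathcal F_{\rm st}=\{z\in\mathcal F:K_I(z)\in\mathcal C_n\}$ is relatively open in $\mathcal F$.
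- Every controller in $\mathcal C_{\rm nd}$ is similar to $K_I(z)$ for some $z$ in the *exact slice* $\mathcal E_I=\{z\in\mathcal F_{\rm st}:\gamma(z)=J(K_I(z))\}$.
- The values agree: $\inf_{\mathcal F}\gamma=J^*$.

For compact $\mathcal Z\subset\mathcal F_{\rm st}$, the set $\mathcal E_I(\mathcal Z)=\mathcal E_I\cap\mathcal Z$ is compact. Dropping the coupling constraint defines
$$J_{\rm nc}:=\inf\{\gamma(z):\mathcal M(z)\preceq0\}\le J^* .$$
The plant has a *causality gap* if $J^*>J_{\rm nc}$. Lemma 2 explains the name.

### C. Standard plants

A *standard plant* has the form
$$\dot x=Ax+W^{1/2}w_1+Bu,\qquad y=Cx+w_2,\qquad z_{\rm p}=(Q^{1/2}x,\,u),$$
with $W,Q\succeq0$. Apart from Theorem 4 and Corollary 5, all results below concern standard plants. For $\gamma>0$ define
$$\begin{aligned}\mathcal R_c(X,\gamma)&=AX+XA^\top+\gamma^{-1}(XQX+W)-\gamma BB^\top,& A_c&=A^\top+\gamma^{-1}QX,\\ \mathcal R_o(Y,\gamma)&=A^\top Y+YA+\gamma^{-1}(YWY+Q)-\gamma C^\top C,& A_o&=A+\gamma^{-1}WY.\end{aligned}$$
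Both Riccati maps are jointly convex and nonincreasing in $\gamma$. The duality $(A,B,C,W,Q)\mapsto(A^\top,C^\top,B^\top,Q,W)$ exchanges them. The next statement is classical [19], [20].

**Proposition 1.** *The inequality $\mathcal R_o(Y,\gamma)\preceq0$ has a symmetric solution if and only if $\gamma\ge\gamma_o$. Here $\gamma_o>0$ is the least number such that*
$$x^*Qx\le\gamma_o^2(|w|^2+|Cx|^2)\quad\text{whenever } j\omega x=Ax+W^{1/2}w,\ \omega\in\mathbb R .$$
*In that case it has a largest solution $Y_\gamma$ and a smallest solution, and both solve $\mathcal R_o=0$. For $\gamma>\gamma_o$ they are the unique solutions of the equation for which $-A_o$, respectively $A_o$, is Hurwitz. For $\gamma=\gamma_o$, the matrix $A_o$ at $Y_\gamma$ has an imaginary eigenvalue. The dual statements define $\gamma_c$ and $X_\gamma$.*

**Lemma 2 (Noncausal value).** *Given $(X,Y,\gamma)$ with $\gamma>0$, the inequality $\mathcal M(z)\preceq0$ is solvable in $(M,H,F,L)$ if and only if $\mathcal R_c\preceq0$ and $\mathcal R_o\preceq0$. Consequently,*
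$$J_{\rm nc}=\max(\gamma_c,\gamma_o)=\sup_{\omega}\ \min_{\Theta\in\mathbb C^{n_u\times n_y}}\sigma_{\max}\big(G_{11}(j\omega)+G_{12}(j\omega)\,\Theta\,G_{21}(j\omega)\big),$$
*where $G_{ik}$ are the open-loop transfer blocks and $j\omega\notin\operatorname{spec}A$.*

*Proof.* The quadratic form of $\mathcal M$ equals $p^\top\mathcal R_cp$ at the vector $(p,0,\gamma^{-1}W^{1/2}p,0,\gamma^{-1}Q^{1/2}Xp,-B^\top p)$. With its dual, this proves necessity.

For sufficiency take $L=0$, $F=-\gamma B^\top$ and $H=-\gamma C^\top$. The Schur complement of the $-\gamma I$ blocks has diagonal blocks $\mathcal R_c$ and $\mathcal R_o$, and $M$ can cancel its off-diagonal block.

By Parrott's theorem [15], the minimum over $\Theta$ is the larger of the norms of $G_{11}$ on $\ker G_{21}$ and of $G_{11}^*$ on $\ker G_{12}^*$. Their suprema over $\omega$ are $\gamma_o$ and $\gamma_c$. ∎

Thus $J_{\rm nc}$ is the cost attained when the controller may be chosen separately at each frequency.

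Next we simplify the certificate inequality. Write a normalized certificate as
$$P=\begin{bmatrix}Y&U\\U^\top&I\end{bmatrix},\qquad X=(Y-UU^\top)^{-1},\qquad \Delta:=Y-X^{-1}=UU^\top .$$
Put $p=Yx+U\xi$ and $\pi=U^\top x+\xi$. Evaluate the form of $N$ at $(x,\xi,w_1,w_2,h_1,h_2)$, maximize over $w_1,h_1$, and substitute $y=Cx+w_2$ and $v=B^\top p+h_2$. This shows that $N\preceq0$ if and only if the form
$$\mathcal N(\zeta)=2p^\top Ax+\gamma^{-1}(p^\top Wp+x^\top Qx)-\gamma|y-Cx|^2-\gamma|v-B^\top p|^2+2\begin{bmatrix}v\\ \pi\end{bmatrix}^{\!\top}\!K\begin{bmatrix}y\\ \xi\end{bmatrix}$$
is nonpositive in $\zeta=(x,\xi,y,v)$. The strict versions are also equivalent.

We write $\mathcal N(\zeta)=\zeta^\top(\Psi+\mathcal U^\top K\mathcal Y)\zeta$, where $\mathcal U\zeta=2(v,\pi)$, $\mathcal Y\zeta=(y,\xi)$, and $\Psi$ is symmetric and independent of $K$. Both $\mathcal U$ and $\mathcal Y$ are onto. Substitution gives
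$$\zeta^\top\Psi\zeta=\begin{cases}x^\top\mathcal R_ox-\gamma|v-B^\top p|^2,&\zeta\in\ker\mathcal Y,\\ p^\top\mathcal R_cp-\gamma|y-Cx|^2,&\zeta\in\ker\mathcal U.\end{cases} \tag{3}$$

Call $(X,Y,\gamma)$ *admissible* if $\mathcal R_c\preceq0$, $\mathcal R_o\preceq0$ and $\mathcal P\succeq0$. The last condition means $X\succ0$ and $\Delta\succeq0$. By (3), every certified triple gives an admissible point. The admissible points with $\gamma\le\bar\gamma$ form a compact set, because $X\preceq X_{\bar\gamma}$ and $Y\preceq Y_{\bar\gamma}$.

The elimination lemma [14] states that a form $\zeta^\top(\Psi+\mathcal U^\top K\mathcal Y)\zeta$ is negative definite for some $K$ if and only if $\Psi$ is negative definite on both kernels. When $W,Q\succ0$, increasing $\gamma$ makes both Riccati inequalities strict. In that case,
$$(X,Y,\gamma)\text{ admissible},\quad \operatorname{rank}\Delta\le k\quad\Longrightarrow\quad J_k^*\le\gamma. \tag{4}$$

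**Lemma 3.** *A certified triple with $P_{12}$ injective has a stabilizing controller. Every minimal stabilizing controller has an exact certificate.*

*Proof.* Normalize the triple. The Lyapunov inequality excludes eigenvalues with positive real part. Suppose $A_{\rm cl}\chi=j\omega\chi$ with $\chi=(x,\xi)$. The form of $N$ vanishes at $(\chi,0,0)$, so
$$C_{\rm cl}\chi=0,\qquad B_{\rm cl}^\top P\chi=0,\qquad A_{\rm cl}^\top P\chi=-j\omega P\chi.$$
The first identity gives $Q^{1/2}x=0$ and $u=0$. Hence $Ax=j\omega x$, and $x=0$ by observability. The other two give $p=0$ by duality. Thus $U\xi=0$, and $\chi=0$.

The same reasoning shows that every unobservable closed-loop mode has $x=0$, so it is an unobservable mode of $K$. With the dual statement, a minimal controller has a minimal closed loop. ∎

## III. Causality and Stationarity on the Exact Slice

The segment argument of [1] uses only a short initial part of the segment. Since the coupling constraint is open, the far endpoint need not satisfy it.

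**Theorem 4 (Noncausal error bound).** *Let $\mathcal Z\subset\mathcal F_{\rm st}$ be compact and let $\gamma^\circ>J_{\rm nc}$. There is $c$ such that*
$$J(K_I(z))-\gamma^\circ\le c\operatorname{dist}\big(0,\partial J(K_I(z))\big)\qquad\text{for all } z\in\mathcal E_I(\mathcal Z).$$

*Proof.* Choose $z^\circ$ with $\mathcal M(z^\circ)\preceq0$ and $\gamma(z^\circ)\le\gamma^\circ$. Let $z_t=z+t(z^\circ-z)$. Then $\mathcal M(z_t)\preceq0$ on $[0,1]$, and $z_t\in\mathcal F_{\rm st}$ for small $t$. Therefore
$$J(K_I(z_t))\le\gamma(z_t)\le J(K_I(z))-t\big(J(K_I(z))-\gamma^\circ\big).$$
Apply (2), and take $c=\max_{\mathcal Z}\|DK_I(z)[z^\circ-z]\|$. ∎

**Corollary 5.** *Suppose $J^*>J_{\rm nc}$. Then $\mathcal C_{\rm nd}$ contains no Clarke stationary point. For every compact $\mathcal Z\subset\mathcal F_{\rm st}$ there are $\delta,\varepsilon>0$ such that $\operatorname{dist}(0,\partial_\delta J(K_I(z)))>\varepsilon$ on $\mathcal E_I(\mathcal Z)$.*

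*Proof.* Take $\gamma^\circ\in(J_{\rm nc},J^*)$ in Theorem 4. No point of $\mathcal E_I$ is stationary, and similarity preserves stationarity. If the second claim failed, $\mathcal E_I(\mathcal Z)$ would contain a $(1/k,1/k)$-Goldstein stationary point for every $k$. By upper semicontinuity of $\partial J$, a limit point would be Clarke stationary. ∎

Under a causality gap, a method that drives the Goldstein tolerances to zero must therefore leave every compact exact slice. We now determine how common this is. Write $X_*=X_{J^*}$ and $Y_*=Y_{J^*}$.

**Lemma 6.** *We have $\mathcal P(X_*,Y_*)\succeq0$. If this matrix is positive definite, then $K_I(z)$ is optimal for some $z\in\mathcal E_I$.*

*Proof.* By Lemma 2, $\mathcal F$ has a point at level $\gamma$ exactly when $\gamma\ge J_{\rm nc}$ and $\mathcal P(X_\gamma,Y_\gamma)\succ0$. This holds for all $\gamma>J^*$. As $\gamma\downarrow J^*$, the largest solutions decrease to solutions dominating $X_*$ and $Y_*$, hence to $X_*$ and $Y_*$ themselves. This proves the first claim. In the definite case some $z\in\mathcal F$ has $\gamma(z)=J^*$, and $K_I(z)$ is stabilizing by Lemma 3. ∎

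The next result covers the normalized $H_\infty$ problem of [21], in which the disturbances enter at the plant input and output.

**Proposition 7.** *Every standard plant with $W=BB^\top$ and $Q=C^\top C$ has a causality gap. Moreover, having a causality gap is an open condition on standard plants.*

*Proof.* Suppose $J^*=J_{\rm nc}=\gamma$. By duality we may assume $\gamma=\gamma_o$. For these weights,
$$\mathcal R_o\big((1-\gamma^2)X_*^{-1},\gamma\big)=(1-\gamma^2)X_*^{-1}\mathcal R_c(X_*,\gamma)X_*^{-1}=0 .$$
By Lemma 6, $D=Y_*-(1-\gamma^2)X_*^{-1}$ is positive definite. Subtracting the two Riccati equations gives
$$A_o^\top D+DA_o=\gamma^{-1}DBB^\top D,$$
with $A_o$ evaluated at $Y_*$. Take $x\ne0$ with $A_ox=j\omega x$. Then $B^\top Dx=0$, and hence $A^\top Dx=-j\omega Dx$. This contradicts controllability.

For openness, consider any plant with a gap and fix $\gamma\in(J_{\rm nc},J^*)$. Then $\mathcal P(X_\gamma,Y_\gamma)\not\succeq0$, since otherwise mixing with a point of $\mathcal F$ would give $J^*\le\gamma$. By the implicit function theorem, nearby plants have nearby solutions at level $\gamma$ with $-A_c$ and $-A_o$ Hurwitz. These plants therefore satisfy $J_{\rm nc}<\gamma\le J^*$. ∎

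Both regimes occur. The example of [7] has $A=-1$ and $B=C=W=Q=1$, so it has a gap. If $C$ is changed to $3$, the gap disappears: at $\gamma=\gamma_c=1/\sqrt2$, the pair $(X,Y)=(1/\sqrt2,2)$ is admissible with $XY>1$.

To obtain a converse to Corollary 5, we exclude a null set of plants. A *boundary solution* is an admissible point with $\mathcal R_c=\mathcal R_o=0$ and $\Delta$ singular.

**Assumption 8.** *The weights $W,Q$ are positive definite, and every boundary solution has these properties:*

- *$\ker\Delta$ is spanned by one vector $x_0$, and $Cx_0\ne0$;*
- *with $p_0=Yx_0=X^{-1}x_0$, the pairs $(A_o,x_0)$ and $(A_c,p_0)$ are controllable;*
- *neither $A_o$ nor $A_c$ has an imaginary eigenvalue.*

**Proposition 9 (Genericity).** *Assumption 8 holds for Lebesgue-almost every $(A,B,C,W,Q)$ with $W,Q\succ0$.*

*Proof.* Let $s=n(n+1)/2$. The plant space has dimension $d=n^2+n(n_u+n_y)+2s$. Let $\mathcal V$ be the semialgebraic set of pairs consisting of a plant and a boundary solution. It suffices to show that the points of $\mathcal V$ violating one of the three properties form a set of dimension less than $d$.

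Put $\tilde B=X^{-1}B$. The variables $(\gamma,X,W,\Delta,A_o,C,\tilde B)$ determine a point of $\mathcal V$, with $Q$ recovered from $\mathcal R_o=0$. The remaining equation $\mathcal R_o-X^{-1}\mathcal R_cX^{-1}=0$ reads
$$\Delta A_o+A_o^\top\Delta-\gamma^{-1}\Delta W\Delta=\gamma(C^\top C-\tilde B\tilde B^\top). \tag{5}$$

Suppose $\dim\ker\Delta=m$. Such matrices $\Delta$ form a manifold of dimension $s-m(m+1)/2$, and the linear map $A_o\mapsto\Delta A_o+A_o^\top\Delta$ has exactly that rank. Equation (5) also forces $|Cx|=|\tilde B^\top x|$ on a basis of $\ker\Delta$, which has codimension $m$ in $(C,\tilde B)$. This stratum therefore has dimension at most $d+1-m$. If $m=1$ and $Cx_0=0$, then also $\tilde B^\top x_0=0$, and the bound improves to $d-1$. So $\dim\mathcal V\le d$, and the first property fails only on a set of dimension less than $d$.

Now take a point with the first property. Keep $(\gamma,X,\Delta,\tilde B)$ fixed. For $E\in\mathbb R^{n\times n}$ and $G\in\mathbb R^{n_y\times n}$, set
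$$C'=C+G\Delta,\qquad W'=W+\gamma(E+E^\top),\qquad A_o'=A_o+E\Delta+\gamma G^\top\big(C+\tfrac12G\Delta\big).$$
These changes preserve (5), so they stay in $\mathcal V$ for small $(E,G)$. The matrix
$$A_X:=-XA_cX^{-1}=A_o-\gamma^{-1}W\Delta-\gamma B\tilde B^\top$$
becomes $A_X'=A_X-E^\top\Delta+\gamma G^\top(C+\frac12G\Delta)$.

Each of the polynomial maps $(E,G)\mapsto A_o'$ and $(E,G)\mapsto A_X'$ is onto $\mathbb R^{n\times n}$. Indeed, $G$ prescribes the action on $x_0$ because $Cx_0\ne0$, and $E$ then prescribes the action on $x_0^\perp$. Hence, outside a proper algebraic set of $(E,G)$, both matrices have $x_0$ as a cyclic vector and have no pair of eigenvalues summing to zero. Such perturbed points have all three properties.

The remaining bad points thus lie in $\overline{\mathcal G}\setminus\mathcal G$, where $\mathcal G\subset\mathcal V$ is the set of good points. That set has dimension less than $\dim\mathcal G\le d$ [22, Proposition 2.8.13]. ∎

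**Theorem 10 (When the exact slice contains an optimum).** *Under Assumption 8, the following are equivalent:*

*(a) $J^*=J_{\rm nc}$;*

*(b) $K_I(z)$ is optimal for some $z\in\mathcal E_I$;*

*(c) $\mathcal C_{\rm nd}$ contains a Clarke stationary point.*

*Proof.* Clearly (b) implies (c), and (c) implies (a) by Corollary 5. Under (a), Proposition 1 shows that $A_c$ or $A_o$ has an imaginary eigenvalue at $(X_*,Y_*,J^*)$. This point is therefore not a boundary solution, and Lemma 6 gives (b). ∎

## IV. Quadratic Error Bounds Beyond the Exact Slice

**From now on, Assumption 8 holds and $J^*>J_{\rm nc}$.** By Lemma 6 and Corollary 5, $(X_*,Y_*,J^*)$ is a boundary solution. At this point $-A_c$ and $-A_o$ are Hurwitz. We take $|x_0|=1$.

### A. Compactness in the normalized gauge

**Lemma 11.** *Admissible points converge to $(X_*,Y_*,J^*)$ as $\gamma\to J^*$. Moreover, $J^*=J^*_{n-1}<J^*_{n-2}$.*

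*Proof.* By compactness, it suffices for the first claim to prove uniqueness at level $J^*$. An admissible point there has $X\preceq X_*$ and $Y\preceq Y_*$. Test $\mathcal P(X,Y)\succeq0$ on the null vector $(p_0,-x_0)$ of $\mathcal P(X_*,Y_*)$. This gives $(Y_*-Y)x_0=0$ and $(X_*-X)p_0=0$.

The matrix $D=Y_*-Y$ satisfies $A_o^\top D+DA_o\succeq0$, so $\ker D$ is $A_o$-invariant. It contains the cyclic vector $x_0$, so $D=0$. Dually, $X=X_*$.

Thus $\operatorname{rank}\Delta\ge n-1$ at all admissible points near level $J^*$, which gives $J^*_{n-2}>J^*$. Finally, (4) gives $J^*_{n-1}=J^*$. ∎

Fix an order $q\ge n-1$, a level $\bar\gamma\in(J^*,J^*_{n-2})$, and a compact subset $\Lambda$ of the open left half-plane. Let $\mathcal T$ be the set of normalized certified triples of order $q$ with $\gamma\le\bar\gamma$. When $q\ge n$ we also require $\operatorname{spec}A_{\rm cl}\subset\Lambda$. We impose no lower bound on the singular values of $P_{12}$.

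**Lemma 12.** *The set $\mathcal T$ is compact, and all its controllers are stabilizing.*

*Proof.* The pairs $(P,\gamma)$ with $P_{22}=I$, $\gamma\le\bar\gamma$ and $(X,Y,\gamma)$ admissible form a compact set on which $P\succ0$. It remains to bound $K$.

If $q=n-1$, then $U$ is injective on this compact set by (4). Hence $\zeta\mapsto(y,\xi,v,\pi)$ has a uniformly bounded right inverse, and $\mathcal N\le0$ bounds $K$. Lemma 3 gives stability.

If $q\ge n$, let $\tilde A=P^{1/2}A_{\rm cl}P^{-1/2}$. Its symmetric part $S$ is negative semidefinite, so
$$\|\tilde A\|^2=2\|S\|^2-\operatorname{tr}\tilde A^2\le2(\operatorname{tr}\tilde A)^2+|\operatorname{tr}\tilde A^2|.$$
The right side is bounded in terms of $\Lambda$. Thus $N\preceq0$ has bounded diagonal blocks and is itself bounded. All closed-loop matrices are then bounded, and they contain the blocks of $K$. ∎

### B. Descent near the degenerate optimum

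The chart $K_I$ is singular where $\Delta$ loses rank. We replace it with coordinates given by square roots of the constraint slacks.

**Proposition 13 (Short descent paths).** *There are $\eta,c>0$ with the following property. Let $(K,P,\gamma)\in\mathcal T$ with $e:=\gamma-J^*\le\eta$. For each $t\in[0,1]$ there is a normalized certified triple $(K_t,P_t,\gamma_t)$ such that*
$$\gamma_t\le\gamma-te,\qquad \|K_t-K\|\le ct\sqrt e .$$
*If $q=n-1$ and $n_u=n_y=1$, the last bound improves to $cte$.*

*Proof.* **Step 1: coordinates for certificates.** Near the optimal boundary solution, consider the smooth map
$$(X,Y,\gamma)\mapsto(S_c,S_o,\lambda)=\big(-\mathcal R_c,\,-\mathcal R_o,\,\lambda_{\min}(\Delta)\big).$$
Let $\Gamma_o$ and $\Gamma_c$ solve
$$A_o\Gamma_o+\Gamma_oA_o^\top=x_0x_0^\top,\qquad A_c\Gamma_c+\Gamma_cA_c^\top=p_0p_0^\top .$$
Both are positive definite by Assumption 8. At the optimum,
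$$-dS_o=A_o^\top dY+dY A_o+\partial_\gamma\mathcal R_o\,d\gamma,\qquad d\lambda=x_0^\top dY x_0+p_0^\top dX p_0,$$
and the dual formula holds for $dS_c$. Pairing with $\Gamma_o$ and $\Gamma_c$ gives
$$\beta\,d\gamma=d\lambda+\langle\Gamma_c,dS_c\rangle+\langle\Gamma_o,dS_o\rangle,\qquad \beta=-\langle\Gamma_c,\partial_\gamma\mathcal R_c\rangle-\langle\Gamma_o,\partial_\gamma\mathcal R_o\rangle>0 .$$
This determines $d\gamma$, and two nonsingular Lyapunov equations then determine $dX$ and $dY$. The map is therefore a local diffeomorphism.

Let $\theta=(\Sigma_c,\Sigma_o,\sigma)$ consist of two $n\times n$ matrices and a scalar. Substitute $S_c=\Sigma_c^\top\Sigma_c$, $S_o=\Sigma_o^\top\Sigma_o$ and $\lambda=\sigma^2$ into the inverse map. For $q=n-1$ we fix $\sigma=0$. Then
$$\gamma(\theta)=J^*+\beta^{-1}\big(\sigma^2+\langle\Gamma_c,\Sigma_c^\top\Sigma_c\rangle+\langle\Gamma_o,\Sigma_o^\top\Sigma_o\rangle\big)+O(|\theta|^4).$$
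This function is strongly convex near $0$. Hence, for some $c_1$,
$$|\theta|^2\le c_1(\gamma(\theta)-J^*),\qquad \gamma((1-t)\theta)\le\gamma(\theta)-t(\gamma(\theta)-J^*). \tag{6}$$

Let $f(\theta)$ be a smooth unit eigenvector of $\Delta(\theta)$ for its simple eigenvalue $\sigma^2$. The matrix $\Delta-\sigma^2ff^\top$ is positive semidefinite of constant rank $n-1$, so it has a smooth factor $U_1\in\mathbb R^{n\times(n-1)}$. Put $U(\theta)=[U_1,\ \sigma f,\ 0]$ if $q\ge n$, and $U(\theta)=U_1$ if $q=n-1$. This defines a smooth $P(\theta)\succ0$.

By Lemma 11, for small $\eta$ the admissible point of the given triple corresponds to a small $\theta$. Any two $n\times q$ factors of $\Delta$ differ by an orthogonal matrix. After an orthogonal controller similarity, which preserves norms and normalization, we may assume $P=P(\theta)$.

**Step 2: a completion problem.** The matrices $\Psi$ and $\mathcal U$ are smooth in $\theta$. If $\mathcal N\le0$, the Cayley transform
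$$\Theta=2(I-\Psi-\mathcal U^\top K\mathcal Y)^{-1}-I \tag{7}$$
is a contraction, and it satisfies
$$\Theta(I-\Psi)\zeta=(I+\Psi)\zeta\ \ (\zeta\in\ker\mathcal Y),\qquad \Theta^\top(I-\Psi)\zeta=(I+\Psi)\zeta\ \ (\zeta\in\ker\mathcal U). \tag{8}$$
Conversely, let $\Theta$ be a contraction satisfying (8), with $I+\Theta$ invertible. The matrix $I-\Psi-2(I+\Theta)^{-1}$ vanishes on $\ker\mathcal Y$, and its transpose vanishes on $\ker\mathcal U$. It therefore equals $\mathcal U^\top K\mathcal Y$ for a unique $K$, and this $K$ satisfies $\mathcal N\le0$.

By (3), $I-\Psi$ is injective on both kernels. Choose smooth orthonormal bases adapted to $\mathcal I_o=(I-\Psi)\ker\mathcal Y$ in the domain and to $\mathcal I_c=(I-\Psi)\ker\mathcal U$ in the codomain. Then (8) says that
$$\Theta=\begin{bmatrix}Z&\Theta_{12}\\ \Theta_{21}&\Theta_{22}\end{bmatrix},$$
where $Z$ is free and the other blocks are prescribed smooth functions of $\theta$. The two prescriptions of $\Theta_{22}$ agree because $I+\Psi$ and $I-\Psi$ commute.

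We have $|(I-\Psi)\zeta|^2-|(I+\Psi)\zeta|^2=-4\zeta^\top\Psi\zeta$. On $\ker\mathcal Y$ this equals $4|\Sigma_ox|^2+4\gamma|v-B^\top p|^2$. Consequently,
$$I-\Theta_{12}^\top\Theta_{12}-\Theta_{22}^\top\Theta_{22}=\Phi^\top\Phi \tag{9}$$
for a smooth matrix $\Phi(\theta)$. The dual identity holds for the second block row.

We claim that $\|\Theta_{22}\|_{\rm op}<1$ at $\theta=0$, and hence nearby. Otherwise there are unit vectors $a\in\mathcal I_o$ and $b\in\mathcal I_c$ with $b^\top\Theta a=1$. The second block column and row are contractions, so $\Theta a=b$ and $\Theta^\top b=a$. By (8), $\zeta=(a+b)/2$ is then a nonzero vector in both kernels with $\zeta^\top\Psi\zeta=0$. But the intersection of the kernels is spanned by $(x_0,0,0,0)$, where (3) gives the value $-\gamma|Cx_0|^2<0$. This proves the claim.

**Step 3: smooth completions.** Put $\Gamma=(I-\Theta_{22}^\top\Theta_{22})^{-1}$ and
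$$L_o=I-\Theta_{12}\Gamma\Theta_{12}^\top,\qquad L_c=I-\Theta_{21}^\top(I-\Theta_{22}\Theta_{22}^\top)^{-1}\Theta_{21},\qquad Z_0=-\Theta_{12}\Gamma\Theta_{22}^\top\Theta_{21}.$$
A Schur complement, as in [16], shows that $\Theta$ is a contraction if and only if
$$\begin{bmatrix}L_o&Z-Z_0\\(Z-Z_0)^\top&L_c\end{bmatrix}\succeq0 .$$
The symmetric square roots of $L_o$ and $L_c$ need not be smooth. However, (9) gives $L_o-L_o^2=\Theta_{12}\Gamma\Phi^\top\Phi\Gamma\Theta_{12}^\top$. Hence
$$L_o=\Phi_o^\top\Phi_o,\qquad \Phi_o=\begin{bmatrix}L_o\\ \Phi\Gamma\Theta_{12}^\top\end{bmatrix},$$
and $\Phi_o$ is smooth. Dually, $L_c=\Phi_c^\top\Phi_c$ with $\Phi_c$ smooth. The contractive completions are exactly
$$Z=Z_0(\theta)+\Phi_o(\theta)^\top\Omega\,\Phi_c(\theta),\qquad \|\Omega\|_{\rm op}\le1. \tag{10}$$

Choose $\Omega$ representing the given $K$, and hold it fixed. By (7) and Lemma 12, $(I+\Theta)^{-1}$ is uniformly bounded at the given $\theta$. For small $\eta$ it remains uniformly bounded for all $|\theta'|\le|\theta|$. Step 2 then gives controllers $K(\theta')$ certified by $(P(\theta'),\gamma(\theta'))$, with uniformly bounded first and second derivatives in $\theta'$. Taking $\theta'=(1-t)\theta$ and using (6) proves the main claim.

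Finally, let $q=n-1$ and $n_u=n_y=1$. Then $L_o$ is $n\times n$. It has the same nullity as (9), since the two are complementary Schur complements of one matrix. At $\theta=0$ that nullity is $n$, by (3). Hence $\Phi_o(0)=0$, and dually $\Phi_c(0)=0$. All the other data in (7) and (10), including the bases, can be chosen as smooth functions of $(S_c,S_o)$. So $DK(0)=0$, and $\|K_t-K\|=O(t|\theta|^2)=O(te)$. ∎

### C. Descent away from the optimum

**Proposition 14.** *Let $(K,P,\gamma)$ be an exact triple with $J^*<\gamma<J^*_{n-2}$. Then $K$ is not Clarke stationary.*

*Proof.* Normalize the triple. By (4), $\dim\ker\Delta\le1$. Let $\mathcal D$ be the convex set of pairs $(X',Y')$ satisfying both Riccati inequalities strictly at level $\gamma$. Since $\gamma>J^*$, it contains a pair with $\mathcal P(X',Y')\succ0$. For a pair in $\mathcal D$, put
$$\dot X=X'-X,\qquad \dot Y=Y'-Y,\qquad \dot\Delta=\dot Y+X^{-1}\dot XX^{-1}.$$

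**Step 1: some pair in $\mathcal D$ makes the form of $\dot\Delta$ vanish on $\ker\Delta$.** We may assume that $\ker\Delta$ is spanned by some $x\ne0$. With $p=Yx$, the quantity $x^\top\dot\Delta x$ is the form of $\mathcal P(X',Y')$ at $(p,-x)$. It is positive somewhere on $\mathcal D$.

Suppose it never vanishes on $\mathcal D$. It is then nonnegative on $\overline{\mathcal D}$, which by convexity contains all solutions of the nonstrict inequalities. Evaluating it at the smallest solutions $(X_-,Y_-)$ gives $(Y-Y_-)x=0$ and $(X-X_-)p=0$.

Let $D=Y-Y_-\succeq0$, and let $A_-=A+\gamma^{-1}WY_-$, which is Hurwitz. Then
$$A_-^\top D+DA_-+\gamma^{-1}DWD\preceq0,$$
so $\ker D$ is $A_-$-invariant. Denote compressions to $(\ker D)^\perp$ by the subscript $2$. We obtain
$$A_2D_2^{-1}+D_2^{-1}A_2^\top+\gamma^{-1}W_2\preceq0 .$$
Let $G\succ0$ solve the corresponding Lyapunov equation, so that $G\preceq D_2^{-1}$. Put $\tilde Y=Y_-+\operatorname{diag}(0,G^{-1})$. Then $\tilde Y\succeq Y$, $\mathcal R_o(\tilde Y,\gamma)=0$ and $\tilde Yx=p$. Moreover, $A+\gamma^{-1}W\tilde Y$ leaves $\ker D$ invariant. Construct $\tilde X$ dually.

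Now $(\tilde X,\tilde Y,\gamma)$ is a boundary solution with null vector $(p,-x)$. By Assumption 8, $x$ is cyclic for $A+\gamma^{-1}W\tilde Y$. Since $x\in\ker D$, we get $Y=Y_-$, and dually $X=X_-$. Every solution of the Riccati inequalities at level $\gamma$ therefore has $\mathcal P\succeq0$. This includes the solutions at level $J_{\rm nc}$. Then (4) gives $J^*\le J_{\rm nc}$, contradicting the causality gap.

**Step 2: a descent direction.** Fix the pair from Step 1. Choose $\dot\gamma<0$ so that its inequalities remain strict at level $\gamma+\dot\gamma$. By Step 1 we can solve $\dot UU^\top+U\dot U^\top=\dot\Delta$. Let $P_t$ be the normalized matrix determined by $X+t\dot X$ and $U+t\dot U$, and let $\gamma_t=\gamma+t\dot\gamma$. The block $Y_t$ has derivative $\dot Y$ at $t=0$. Convexity gives
$$\mathcal R_c+\dot{\mathcal R}_c\prec0,\qquad \mathcal R_o+\dot{\mathcal R}_o\prec0 .$$

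Let $\dot{\mathcal N}$ be the derivative of $\mathcal N$ along this curve with $K$ fixed. For nonzero $\zeta\in\ker\mathcal N\cap\ker\mathcal Y$, (3) gives $\mathcal R_ox=0$, $v=B^\top p$ and $x\ne0$. Hence $\dot{\mathcal N}(\zeta)=x^\top\dot{\mathcal R}_ox<0$. Likewise, $\dot{\mathcal N}(\zeta)=p^\top\dot{\mathcal R}_cp<0$ for nonzero $\zeta\in\ker\mathcal N\cap\ker\mathcal U$. The motion of $\ker\mathcal U$ contributes nothing to this derivative because $\zeta\in\ker\mathcal N$.

The elimination lemma, applied on $\ker\mathcal N$, gives $\dot K$ such that $\dot{\mathcal N}(\zeta)+\zeta^\top\mathcal U^\top\dot K\mathcal Y\zeta$ is negative definite there. The form associated with $(K+t\dot K,P_t,\gamma_t)$ is therefore negative definite for small $t>0$. Thus $J(K+t\dot K)\le J(K)+t\dot\gamma$, and (2) applies. ∎

### D. The quadratic bound

Let $r,\ell$ be the constants of Section II-A for the controllers in $\mathcal T$. Fix $\rho\ge\max(4\ell,\ell/r)$, and define the convex local model
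$$m(K)=\min_V\ \big\|T(K)+DT(K)[V]\big\|_\infty+\rho\|V\|^2. \tag{11}$$
The minimizer $V(K)$ satisfies $\rho\|V\|^2\le\ell\|V\|$, so $\|V(K)\|\le r$. Taylor's formula gives
$$J(K+V(K))\le m(K)-\tfrac\rho2\|V(K)\|^2, \tag{12}$$
$$m(K)\le J(K')+2\rho\|K'-K\|^2\qquad\text{for }\|K'-K\|\le r. \tag{13}$$
The function $m$ is continuous. It satisfies $m\le J$, with equality only at stationary points.

**Lemma 15.** *There is $\kappa\in(0,1)$ such that $\gamma-m(K)\ge\kappa(\gamma-J^*)$ on $\mathcal T$.*

*Proof.* Let $e=\gamma-J^*$. If $e\le\eta$, apply Proposition 13 with a fixed $t\in(0,1]$ satisfying $ct\sqrt\eta\le r$ and $4\rho c^2t\le1$. Then $K_t$ is stabilizing, and (13) gives
$$m(K)\le\gamma-te+2\rho c^2t^2e\le\gamma-te/2 .$$
On the compact part of $\mathcal T$ where $e\ge\eta$, the continuous function $\gamma-m(K)$ is positive. Indeed, a zero would give $\gamma=J(K)=m(K)$, contradicting Proposition 14. ∎

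**Theorem 16 (Quadratic suboptimality gap).** *There is $c_{\mathcal T}$ such that every exact triple in $\mathcal T$ satisfies*
$$J(K)-J^*\le c_{\mathcal T}\Big(\operatorname{dist}\big(0,\partial_\delta J(K)\big)^2+\delta\Big),\qquad 0\le\delta\le r .$$
*If $q=n-1$ and $n_u=n_y=1$, there is also $\varepsilon_0>0$ such that every exact triple in $\mathcal T$ with $\operatorname{dist}(0,\partial J(K))<\varepsilon_0$ is optimal.*

*Proof.* Let $V=V(K)$ and $e=J(K)-J^*$. For $G\in\partial J(K')$ with $\|K'-K\|\le\delta$, inequality (1) gives
$$J(K+V)\ge J(K)+\langle G,V\rangle-\ell\|V\|^2-3\ell\delta .$$
This is affine in $G$, so it holds throughout $\partial_\delta J(K)$. By (12) and Lemma 15,
$$J(K+V)\le J(K)-\kappa e-2\ell\|V\|^2 .$$
Hence
$$\kappa e\le\|G\|\|V\|-\ell\|V\|^2+3\ell\delta\le\frac{\|G\|^2}{4\ell}+3\ell\delta .$$

For the second claim, the improved path in Proposition 13 and (2) give a residual of at least $1/c$ when $0<e\le\eta$. When $e\ge\eta$, the first claim gives a residual of at least $\sqrt{\eta/c_{\mathcal T}}$. ∎

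By Lemma 3, the theorem covers, after normalization, every minimal controller meeting the cost and pole restrictions. At order $n-1$ it covers the entire sublevel set, since every controller there is minimal. No continuity modulus for $\partial J$ is needed.

**Proposition 17 (Sharpness).** *The exponent $2$ in Theorem 16 cannot be increased, even for $q=n=1$.*

*Proof.* Take $A=-1$ and $B=C=W=Q=1$. Both Riccati equations reduce to $X^2-2\gamma X+1-\gamma^2=0$. The only boundary solution is $X=Y=1$ with $\gamma=\sqrt3-1$, and Assumption 8 holds. Thus $J^*=\sqrt3-1>1/\sqrt2=J_{\rm nc}$. At level $J^*$ we have $U=0$ and
$$\mathcal N=-\gamma(x-y-v)^2+2(D_K+\gamma)vy+2\xi(C_Kv+B_Ky)+2A_K\xi^2 .$$
This form is nonpositive exactly when $D_K=-\gamma$, $B_K=C_K=0$ and $A_K\le0$.

For small $\tau>0$, consider the controller $d_\tau+\tau/(s+1)$, where $d_\tau$ minimizes its cost over $[-1,0]$. At $\tau=0$ both endpoints have cost at least $1$. Hence $d_\tau$ is interior, and the gap $e_\tau$ tends to $0$. These controllers are minimal and their closed-loop poles remain in a compact stable region. They therefore have exact normalized realizations $K_\tau$ in a fixed $\mathcal T$.

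Proposition 13 with $t=1$ gives $|B_K|+|C_K|=O(\sqrt{e_\tau})$. In particular $e_\tau>0$, since $B_KC_K=\tau$. Varying $D_K$ gives no descent. Varying the other entries changes $T$ at rate $O(|B_K|+|C_K|)$. By regularity,
$$\operatorname{dist}(0,\partial J(K_\tau))=\max_{\|V\|\le1}\big(-J'(K_\tau;V)\big)=O(\sqrt{e_\tau}).\qquad∎$$

**Remark 18.** The threshold $J^*_{n-2}$ cannot be included when it is attained. Take a minimal realization of a minimizer and append decoupled states $\dot\xi'=-\xi'$. The derivative of $T$ vanishes in all new directions, so the enlarged controller is stationary and suboptimal. It has the exact certificate $\operatorname{diag}(P,I)$.

## V. Linearly Convergent Policy Search

Lemma 15 does not require exactness, so an algorithm can use any certificate at a level above the current cost. Start from $K_0\in\mathcal C_q$ and $\gamma_0>J(K_0)$, and repeat the following steps.

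1. Choose any $P\succ0$ with $N(K_k,P,\gamma_k)\preceq0$.
2. Apply the similarity $\xi\mapsto P_{22}^{1/2}\xi$ to obtain $\widehat K_k$.
3. Solve the convex problem (11), and set
$$K_{k+1}=\widehat K_k+V(\widehat K_k),\qquad \gamma_{k+1}=\tfrac12\big(\gamma_k+m(\widehat K_k)\big).$$

The procedure does not use $J^*$.

**Theorem 19 (Convergence rate).** *In each case below, for every sufficiently large $\rho$ there is $\kappa\in(0,1)$ such that all iterates are stabilizing and*
$$J(K_k)-J^*\le(1-\kappa/2)^k(\gamma_0-J^*).$$

*(a) The order is $q=n-1$, and $\gamma_0\le\bar\gamma<J^*_{n-2}$.*

*(b) The order is $q\ge n$, the initial closed-loop poles lie in a given compact subset $\Lambda_0$ of the open left half-plane, and $\gamma_0-J^*$ is sufficiently small in terms of the plant, $q$, $\Lambda_0$ and $\rho$.*

*In particular, $O(\log(1/\varepsilon))$ iterations produce an $\varepsilon$-optimal controller.*

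*Proof.* Suppose $J(K_k)<\gamma_k$ and the normalized triple at step $k$ lies in $\mathcal T$. Then $K_{k+1}$ is stabilizing, and (12) gives
$$J(K_{k+1})\le m(\widehat K_k)<\gamma_{k+1}<\gamma_k .$$
So the next certificate exists. Lemma 15 and (12) also give
$$\gamma_{k+1}-J^*\le(1-\kappa/2)(\gamma_k-J^*),\qquad \|V(\widehat K_k)\|^2\le\tfrac2\rho(\gamma_k-J^*). \tag{14}$$
In case (a), membership in $\mathcal T$ requires only $\gamma_k\le\bar\gamma$, and the induction is complete.

In case (b), fix $\bar\gamma\in(J^*,J^*_{n-2})$ and let $\Lambda$ be a compact neighborhood of $\Lambda_0$ in the open left half-plane. Similarity does not change the closed-loop characteristic polynomial, and its coefficients are Lipschitz in $K$ on bounded sets. By (14), their total change up to and including a first exit from $\mathcal T$ would be $O(\sqrt{\gamma_0-J^*})$. When $\gamma_0-J^*$ is small, continuity of roots keeps the poles in $\Lambda$. No exit occurs, and (14) holds for all $k$. ∎

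## VI. Conclusion

For almost every standard plant, the exact identity-gauge slice contains a stationary point precisely when causality costs nothing. When it has a cost, every optimal full-order controller is degenerate. In that regime the gauge $P_{22}=I$ yields a sharp quadratic error bound against the global optimum and a linearly convergent policy search.

Our constants depend on the plant and are not explicit, the algorithm uses a model, and its convergence at orders $q\ge n$ is local in cost. Explicit constants, sample-based implementations, and plants with singular weights remain to be studied.

## References

[1] A. Soleymani and P. Jaillet, "Algorithmic optimality guarantees for nonsmooth $H_\infty$ output-feedback policy search," arXiv:2609.06197, 2026.

[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

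[3] P. Apkarian and D. Noll, "Nonsmooth $H_\infty$ synthesis," *IEEE Trans. Autom. Control*, 2006.

[4] X. Guo and B. Hu, "Global convergence of direct policy search for state-feedback $H_\infty$ robust control: A revisit of nonsmooth synthesis with Goldstein subdifferential," *NeurIPS*, 2022.

[5] Y. Watanabe, F.-Y. Liao, and Y. Zheng, "Policy optimization in robust control: Weak convexity and subgradient methods," preprint, 2025.

[6] X. Wang and Y. Tang, "Zeroth-order nonsmooth nonconvex optimization with convex liftings and its application to state-feedback $H_\infty$ policy optimization," arXiv:2608.23178, 2026.

[7] Y. Tang and Y. Zheng, "On the global optimality of direct policy search for nonsmooth $H_\infty$ output-feedback control," arXiv:2304.00753, 2023.

[8] Y. Zheng, C.-F. Pai, and Y. Tang, "Benign nonconvex landscapes in optimal and robust control," Parts I and II, arXiv:2312.15332 and arXiv:2406.04001.

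[9] Y. Zheng and Y. Tang, "No spurious local minima in full-order linear quadratic Gaussian control," arXiv:2609.32875, 2026.

[10] J. C. Doyle, K. Glover, P. P. Khargonekar, and B. A. Francis, "State-space solutions to standard $H_2$ and $H_\infty$ control problems," *IEEE Trans. Autom. Control*, 1989.

[11] K. Glover, D. J. N. Limebeer, J. C. Doyle, E. M. Kasenally, and M. G. Safonov, "A characterization of all solutions to the four block general distance problem," *SIAM J. Control Optim.*, 1991.

[12] P. Gahinet, "On the game Riccati equations arising in $H_\infty$ control problems," *SIAM J. Control Optim.*, 1994.

[13] B. Hassibi, A. H. Sayed, and T. Kailath, *Indefinite-Quadratic Estimation and Control*. SIAM, 1999.

[14] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *Int. J. Robust Nonlinear Control*, 1994.

[15] S. Parrott, "On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem," *J. Funct. Anal.*, 1978.

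[16] C. Davis, W. M. Kahan, and H. F. Weinberger, "Norm-preserving dilations and their applications to optimal error bounds," *SIAM J. Numer. Anal.*, 1982.

[17] J. Umenberger, M. Simchowitz, J. C. Perdomo, K. Zhang, and R. Tedrake, "Globally convergent policy search over dynamic filters for output estimation," arXiv:2202.11659, 2022.

[18] D. Drusvyatskiy and A. S. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods," *Math. Oper. Res.*, 2018.

[19] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Autom. Control*, 1971.

[20] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.

[21] D. Mustafa and K. Glover, "Controller reduction by $H_\infty$-balanced truncation," *IEEE Trans. Autom. Control*, 1991.

[22] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
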